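\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Strong consistency and minimax rates for the estimation of scale functions by support vector machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional median absolute deviation (MAD) describes how the spread of an output variable depends on the input. Hable and Christmann estimate it by two support vector machines (SVMs), the second being trained on the absolute residuals of the first. For a smoothed loss, they prove risk consistency up to a fixed $\varepsilon>0$. We show that the unsmoothed estimator is exactly and almost surely consistent, under a tail condition weaker than a first moment and under conditions on the regularization parameters which cannot be relaxed. We then prove convergence rates, which are minimax optimal over Sobolev classes up to at most a logarithmic factor. In the worst case, even a constant MAD is essentially as hard to estimate as the whole median function. For smooth symmetric errors and a regular design, the same estimator attains the optimal rate for a known median.
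\end{abstract}

\section{Introduction}

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$ with an unknown distribution $\P$ on $\cX\times\R$. Given a loss function $L$, a reproducing kernel Hilbert space (RKHS) $H$, and $\lambda>0$, the \emph{support vector machine} (SVM) for labels $w_1,\dots,w_n$ is the minimizer over $h\in H$ of
\begin{equation}\label{svm}
\frac1n\sum_{i=1}^n L\big(w_i,h(X_i)\big)+\lambda\|h\|_H^2 .
\end{equation}
With $w_i=Y_i$ and the pinball loss $L_0(y,t)=\frac12|y-t|$, it estimates the conditional \emph{median function} $f^*$; see \cite{Takeuchi,SC08}. For $\lambda_n\to0$ and $\lambda_n^2n\to\infty$, risk consistency is shown in \cite{SC08,CVS} and $L_1$-consistency in \cite{HC,Koehler}. Under stronger assumptions on $\P$, smaller parameters are admissible and convergence rates are known; see, e.g., \cite{SC11,Kalogridis}.

A robust description of heteroscedasticity is provided by the \emph{MAD function}
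$$
g^*(x)=\operatorname{median}\big(|Y-f^*(x)|\,\big|\,X=x\big).
$$
Hable and Christmann \cite{HC} estimate it by a second SVM, whose labels are the absolute residuals of the first one. These labels are dependent, so that results for a single SVM do not apply. The stability argument in \cite{HC} needs a loss with a Lipschitz continuous derivative, and $L_0$ is therefore replaced by a smoothed loss $L_\varepsilon$ in the second step. Their main result \cite[Thm.~2.2]{HC} bounds the excess risk of this \emph{MAD-type SVM} by $\varepsilon+o_\P(1)$ if $\Ex|Y|<\infty$, the median is unique, and
\begin{equation}\label{old}
\lambda_{1,n}\to0,\qquad\lambda_{2,n}\to0,\qquad\lambda_{1,n}^2\lambda_{2,n}^2\,n\to\infty .
\end{equation}
We know of no later improvement of this theorem and of no convergence rate for the estimator. Related work on other scale estimators includes \cite{HT} on local M-estimation of location and scale curves and \cite{WBCL} on the effect of an unknown mean on the estimation of a variance function.

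This article improves the theorem of \cite{HC} in three ways.
\begin{itemize}
\item[(i)] Smoothing is unnecessary. The excess risk tends to zero almost surely, and the estimator converges in $L_1$. Heavy tails, such as Cauchy errors, are allowed.
\item[(ii)] The last condition in (\ref{old}) is replaced by $\liminf n\lambda_{j,n}>0$ for $j=1,2$. The resulting conditions are necessary and sufficient for consistency in the setting of \cite{HC}.
\item[(iii)] If $f^*$ and $g^*$ have Sobolev smoothness $s_1$ and $s_2$ on $[0,1]^d$, the squared error is of order $n^{-2s/(2s+d)}$ with $s=\min\{s_1,s_2\}$. No estimator improves on this by more than a factor $\log^2n$ uniformly in the distribution of $X$. Under symmetry and further regularity conditions, $s$ can be replaced by $s_2$.
\end{itemize}
In all of these results, both SVMs are computed from the same sample.

The results are stated in Section~\ref{sec:results}. Section~\ref{sec:proofs} begins with a consistency theorem for approximate minimizers of (\ref{svm}), which takes the place of the stability argument, and then gives the proofs.

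\section{Main results}\label{sec:results}

We work in the setting of \cite{HC}.

\begin{Assumption}\label{ass}
The space $\cX$ is a complete separable metric space. For $j\in\{1,2\}$, $k_j$ is a continuous kernel on $\cX$ with $k_j(x,x)\le\kappa^2$, RKHS $H_j$, and canonical feature map $\Phi_j$. Each $H_j$ is dense in $L_1(\mu)$ for all probability measures $\mu$ on $\cX$. The conditional median $f^*(x)$ is unique for $\P_\cX$-almost all $x$.
\end{Assumption}

Here $\P_\cX$ is the distribution of $X$, and $\|\cdot\|_p$ will denote the norm of $L_p(\P_\cX)$. The MAD need not be unique. We write $G^*(x)$ for the compact interval of medians of $|Y-f^*(x)|$ given $X=x$, and $g^*(x)$ for its left endpoint.

\subsection{Consistency of MAD-type estimation}

For $\varepsilon>0$, the smoothed loss of \cite{HC} can be written as $L_\varepsilon(y,t)=\varepsilon\log\cosh\frac{y-t}{2\varepsilon}$. It satisfies
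\begin{equation}\label{smooth}
0\le L_0-L_\varepsilon\le\varepsilon\log2 .
\end{equation}
Let $\lambda_{1,n},\lambda_{2,n}>0$, and let $(\varepsilon_n)$ be a bounded sequence in $[0,\infty)$. The case $\varepsilon_n=0$ is of most interest. Define
\begin{align*}
f_n&=\arg\min_{f\in H_1}\ \frac1n\sum_{i=1}^nL_0\big(Y_i,f(X_i)\big)+\lambda_{1,n}\|f\|_{H_1}^2,\\
\tilde g_n&=\arg\min_{g\in H_2}\ \frac1n\sum_{i=1}^nL_{\varepsilon_n}\big(|Y_i-f_n(X_i)|,g(X_i)\big)+\lambda_{2,n}\|g\|_{H_2}^2 .
\end{align*}
The MAD-type SVM is $g_n=\max\{\tilde g_n,0\}$.

Instead of a moment, we require that some conditional quantile of $|Y|$ above the median is integrable. That is, there are $\tau>\frac12$ and $q\in L_1(\P_\cX)$ with
\begin{equation}\label{Q}
\P\big(|Y|\le q(x)\,\big|\,x\big)\ge\tau\qquad\text{for $\P_\cX$-almost all }x .
\end{equation}
This gives $|f^*|\le q$ and $g^*\le2q$. Shifting the loss as in \cite{CVS}, we define, for $f,g\in L_1(\P_\cX)$,
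$$
\cR(f,g)=\Ex\big[L_0\big(|Y-f(X)|,g(X)\big)-\tfrac12|Y|\big],\qquad
\cE(g)=\cR(f^*,g)-\cR(f^*,g^*).
$$
Both are finite, and $\cE(g)\ge0$. If $\Ex|Y|<\infty$, then $\cR$ differs from the risk in \cite{HC} by a constant, and $\cE$ is the excess risk considered there.

\begin{Theorem}\label{thm:cons}
Let Assumption \ref{ass} and (\ref{Q}) hold, and suppose that
\begin{equation}\label{lam}
\lim_{n\to\infty}\lambda_{j,n}=0\quad\text{and}\quad\liminf_{n\to\infty}n\lambda_{j,n}>0\qquad\text{for }j=1,2 .
\end{equation}
Then, almost surely,
$$
\limsup_{n\to\infty}\cE(g_n)\le\log2\cdot\limsup_{n\to\infty}\varepsilon_n
\qquad\text{and}\qquad
\cR(f_n,g_n)-\cR(f^*,g_n)\to0 .
$$
If $\varepsilon_n\to0$, and in particular if $\varepsilon_n=0$, then almost surely
$$
\cE(g_n)\to0\qquad\text{and}\qquad\int\dist\big(g_n(x),G^*(x)\big)\,\P_\cX(dx)\to0 .
$$
\end{Theorem}

\noindent\textbf{Remarks:}
(i) If $\Ex|Y|<\infty$, Markov's inequality yields (\ref{Q}) with $q(x)=4\Ex(|Y|\mid x)$ and $\tau=\frac34$. Since (\ref{old}) implies (\ref{lam}), the choice $\varepsilon_n=\varepsilon$ recovers \cite[Thm.~2.2]{HC}.
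(ii) Condition (\ref{Q}) holds in every model $Y=m(X)+\sigma(X)U$ with integrable $m$ and $\sigma$ and with $U$ independent of $X$, whatever the tails of $U$ are.
(iii) For $\lambda_{j,n}=n^{-a_j}$ with $a_j>0$, condition (\ref{old}) means $a_1+a_2<\frac12$, whereas (\ref{lam}) means $\max\{a_1,a_2\}\le1$. The endpoint $a_j=1$ corresponds to keeping the cost parameter of standard SVM software fixed.

\medskip
No part of (\ref{lam}) can be relaxed, even for bounded outputs and convergence in probability.

\begin{Theorem}\label{thm:sharp}
Let $\cX=\ell_2$, $k_1(x,x')=k_2(x,x')=\exp(-\|x-x'\|^2)$, and $\varepsilon_n=0$. These kernels satisfy Assumption \ref{ass}. If (\ref{lam}) is violated, then there is a distribution $\P$ with a unique median and a unique MAD such that neither $\cE(g_n)$ nor $\|g_n-g^*\|_1$ tends to $0$ in probability. It can be chosen so that $Y$ is independent of $X$ and takes at most three values.
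\end{Theorem}

\subsection{Rates of MAD-type estimation}

For rates, the class of distributions has to be restricted. Fix $B\ge1$. We assume that $Y$ has conditional Lebesgue densities $p(\cdot|x)$ and that, for $\P_\cX$-almost all $x$,
\begin{equation}\label{dens}
p(y|x)\le B\ \text{ for all }y,\qquad p(y|x)\ge1/B\ \text{ if }|y-f^*(x)|\le g^*(x)+1/B .
\end{equation}
Then the median and the MAD are unique. We also assume that they have versions with
\begin{equation}\label{norms}
\|f^*\|_{H_1}\le B,\qquad\|g^*\|_{H_2}\le B .
\end{equation}
No tail condition is added. Let $T_j=\Ex\,\Phi_j(X)\otimes\Phi_j(X)$, and let $\cN_j(\lambda)=\operatorname{tr}\,T_j(T_j+\lambda)^{-1}$ be the effective dimension of $H_j$.

\begin{Theorem}\label{thm:finite}
Let Assumption \ref{ass}, (\ref{dens}), and (\ref{norms}) hold. Suppose that $\lambda_{1,n}\le\lambda_{2,n}$, $\varepsilon_n\le\lambda_{2,n}$, and $\cN_j(\lambda_{j,n})\le Bn\lambda_{j,n}$ for $j=1,2$. Then, with probability at least $1-e^{-n\lambda_{1,n}}-e^{-n\lambda_{2,n}}$,
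$$
\|f_n-f^*\|_2^2\le C\lambda_{1,n}\qquad\text{and}\qquad\cE(g_n)+\|g_n-g^*\|_2^2\le C\lambda_{2,n},
$$
where $C$ depends only on $B$ and $\kappa$.
\end{Theorem}

Now let $\cX=[0,1]^d$, and let $H_j$ be the Sobolev space $W^{s_j,2}(\cX)$ with $s_j>d/2$. Any equivalent Hilbert norm may be used, so that Mat\'ern kernels are covered. Let $\cP$ be the set of all distributions which satisfy (\ref{dens}) and (\ref{norms}), with $\P_\cX$ arbitrary. Let $\cP_{\mathrm{sym}}$ consist of those $\P\in\cP$ for which $\P_\cX$ has a Lebesgue density of at least $1/B$ and the functions $u\mapsto p(f^*(x)+u|x)$ are even and $B$-Lipschitz. Put
$$
r_n(s)=n^{-2s/(2s+d)} .
$$

\begin{Theorem}\label{thm:minimax}
Let $\varepsilon_n=0$, $\lambda_{1,n}=r_n(s_1)$, and let $B$ be sufficiently large. There are constants $c,C>0$ such that the following holds for all large $n$, the infima being taken over all estimators.
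\begin{itemize}
\item[(i)] If $\lambda_{2,n}=\max\{r_n(s_1),r_n(s_2)\}$, then
$$
\sup_{\P\in\cP}\Ex\|g_n-g^*\|_2^2\le C\max\{r_n(s_1),r_n(s_2)\}.
$$
\item[(ii)] If $s_1>d$ and $\lambda_{2,n}=r_n(s_2)$, then
$$
\sup_{\P\in\cP_{\mathrm{sym}}}\Ex\|g_n-g^*\|_2^2\le C\,r_n(s_2).
$$
\item[(iii)] We have
$$
\inf_{\hat g}\sup_{\substack{\P\in\cP\\ g^*\text{ constant}}}\Ex\|\hat g-g^*\|_2^2\ge c\,\frac{r_n(s_1)}{\log^2n}
\qquad\text{and}\qquad
\inf_{\hat g}\sup_{\substack{\P\in\cP_{\mathrm{sym}}\\ f^*=0}}\Ex\|\hat g-g^*\|_2^2\ge c\,r_n(s_2).
$$
\end{itemize}
\end{Theorem}

\noindent\textbf{Remarks:}
(i) The MAD-type SVM is thus minimax rate optimal on $\cP$ if $s_2\le s_1$, and on $\cP_{\mathrm{sym}}$ if $s_1>d$. On $\cP$ with $s_2>s_1$, a gap of at most $\log^2n$ remains.
(ii) The first lower bound uses an input distribution which depends on $n$ and whose density takes the values $0$ and $2^d$. We do not know whether it also holds if $\P_\cX$ is required to be uniform on the cube.

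\subsection{Comparison with variance and IQR-type estimation}

For variance functions, the unknown mean matters little. On an equispaced grid in $[0,1]$, with H\"older smoothness $s_1$ for the mean and $s_2$ for the variance, the minimax rate is $\max\{n^{-4s_1},r_n(s_2)\}$ \cite{WBCL}. Hence the mean has no effect once $s_1\ge\frac14$. On $\cP$, in contrast, no finite smoothness of the median allows a constant MAD to be estimated at the parametric rate. The reason is that, under (\ref{dens}), the median of $|Y-t|$ is a Lipschitz function of $t$ but need not be differentiable.

When comparing MAD-type estimators with estimators of the interquantile range (IQR), Hable and Christmann \cite[Sec.~2.3]{HC} point out that a scale function can be simple although the quantile functions are complicated. Theorem \ref{thm:minimax} makes the resulting advantage precise. On $\cP_{\mathrm{sym}}$ with $s_2>s_1>d$, the quartile functions $f^*\pm g^*$ have in general only smoothness $s_1$, yet the MAD-type SVM attains $r_n(s_2)$. On the whole of $\cP$, no method can gain more than a logarithmic factor from the additional smoothness of $g^*$.

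\section{Proofs}\label{sec:proofs}

We write $\P\gamma=\Ex\gamma(X,Y)$ and $\D\gamma=\frac1n\sum_{i=1}^n\gamma(X_i,Y_i)$. For a function $\varphi(x,y,t)$, the symbol $\varphi(h)$ stands for $(x,y)\mapsto\varphi(x,y,h(x))$. All function classes below are separable in the supremum norm, because the $H_j$ are separable. The following known facts will be used.

First, let $Z=\sup_\gamma|(\D-\P)\gamma|$ for a class of functions with $\|\gamma\|_\infty\le b$ and $\P\gamma^2\le v$. By Bousquet's version of Talagrand's inequality \cite{Bousquet}, for $u>0$,
\begin{equation}\label{tal}
Z\le2\,\Ex Z+\sqrt{2vu/n}+3bu/n\qquad\text{with probability at least }1-e^{-u}.
\end{equation}
Second, let $\cF$ be a class of maps $\cX\to\R^m$ containing $0$, and let $\varphi(x,y,\cdot)$ be $\ell$-Lipschitz with $\varphi(x,y,0)=0$. Symmetrization and the contraction inequality \cite[Cor.~4]{Maurer} give
\begin{equation}\label{contr}
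\Ex\sup_{h\in\cF}|(\D-\P)\varphi(h)|\le6\ell\;\Ex\sup_{h\in\cF}\frac1n\sum_{i=1}^n\sum_{l=1}^m\sigma_{il}h_l(X_i),
\end{equation}
where the $\sigma_{il}$ are independent random signs. Third,
\begin{equation}\label{id}
L_0(w,t)-L_0(w,t')=\int_{t'}^t\big(\one\{w\le u\}-\tfrac12\big)\,du .
\end{equation}
Finally, by subdifferential calculus, $h$ minimizes (\ref{svm}) for $L=L_0$ if and only if
\begin{equation}\label{kkt}
h=\frac1{4n\lambda}\sum_iu_i\,k(\cdot,X_i),\qquad|u_i|\le1,\qquad u_i=\operatorname{sign}(w_i-h(X_i))\ \text{ if }w_i\ne h(X_i),
\end{equation}
where $k$ is the kernel of $H$. This remains true if both sums run over a subset of the indices. It implies $\|h\|_\infty\le\kappa^2/(4\lambda)$.

\subsection{$L_1$ consistency of approximate SVMs}

In this subsection, $H$ is one of the spaces $H_j$, with feature map $\Phi$, and $W=w(X,Y)$ is a real random variable which satisfies (\ref{Q}) in place of $Y$. Let $I(x)\subset[-q(x),q(x)]$ be its interval of conditional medians, let $h^*(x)=\min I(x)$, and put
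$$
\cE_W(h)=\Ex\big[L_0(W,h(X))-L_0(W,h^*(X))\big],\qquad h\in L_1(\P_\cX).
$$
The first lemma is a variant of \cite[Lem.~3.1]{HC}. K\"ohler \cite{Koehler} proves a related statement for shifted losses and shows that some condition on the tails is needed.

\begin{Lemma}\label{lem:cal}
With $c=\tau-\frac12$, we have $\|h\|_1\le\|q\|_1+\cE_W(h)/c$. Moreover, $\cE_W(h_n)\to0$ implies $\|\dist(h_n,I)\|_1\to0$.
\end{Lemma}

\begin{proof}
By (\ref{id}), $\cE_W(h)=\Ex A(X,h(X))$ with $A(x,t)=\int_{h^*(x)}^t(\P(W\le u|x)-\frac12)\,du$. The function $A(x,\cdot)$ is convex and nonnegative, and it vanishes exactly on $I(x)$. The integrand is at least $c$ for $u\ge q(x)$ and at most $-c$ for $u<-q(x)$. Thus $A(x,t)\ge c(|t|-q(x))$, which proves the first claim.

Let $d_n=\dist(h_n,I)$ and $A_n(x)=A(x,h_n(x))$. For $\eta>0$, let $\omega(x)>0$ be the smaller value of $A(x,\cdot)$ at the two points with distance $\eta$ from $I(x)$. Then $d_n>\eta$ implies $A_n\ge\omega$. As $\|A_n\|_1\to0$, it follows that $d_n\to0$ in $\P_\cX$-probability. Furthermore, $d_n\le|h_n|+q\le2q+A_n/c$, so that $d_n\le\min\{d_n,2q\}+A_n/c$. Dominated convergence completes the proof.
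\end{proof}

The next lemma is a uniform strong law on balls of radius of order $\sqrt n$. This radius is admissible because of the additional bound on the $L_1$-norm.

\begin{Lemma}\label{lem:ulln}
Let $\varphi$ be measurable and $1$-Lipschitz in its last argument, with $\varphi(x,y,0)=0$. For $M>0$, let $\cF_n=\{h\in H:\|h\|_H\le M\sqrt n,\ \|h\|_1\le M\}$. Then $Z_n=\sup_{h\in\cF_n}|(\D-\P)\varphi(h)|\to0$ almost surely.
\end{Lemma}

\begin{proof}
The operator $T=\Ex\,\Phi(X)\otimes\Phi(X)$ has trace at most $\kappa^2$. Let $\mu_1\ge\mu_2\ge\dots$ be its positive eigenvalues, $e_1,e_2,\dots$ corresponding orthonormal eigenvectors, and $\Pi_m$ the projection onto the span of the $e_l$ with $l\le m$. For $h\in\cF_n$,
$$
\mu_l|\langle h,e_l\rangle_H|=|\Ex\,h(X)e_l(X)|\le\kappa M .
$$
Hence $\|\Pi_mh\|_H\le C_m$, with $C_m$ independent of $n$. Put $V=\frac1n\sum_i\sigma_i\Phi(X_i)$. Then $\Ex\|V\|_H^2\le\kappa^2/n$ and $\Ex\|V-\Pi_mV\|_H^2=\frac1n\sum_{l>m}\mu_l$. Therefore
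$$
\Ex\sup_{h\in\cF_n}\langle h,V\rangle_H\le\frac{C_m\kappa}{\sqrt n}+M\Big(\sum_{l>m}\mu_l\Big)^{1/2}.
$$
Letting first $n$ and then $m$ tend to infinity, we obtain $\Ex Z_n\to0$ from (\ref{contr}).

On $\cF_n$, we have $\|\varphi(h)\|_\infty\le\kappa M\sqrt n$ and $\P\varphi(h)^2\le\|h\|_\infty\|h\|_1\le\kappa M^2\sqrt n$. Thus (\ref{tal}) with $u=2\log n$ bounds $Z_n$ by a deterministic null sequence with probability at least $1-n^{-2}$. The Borel--Cantelli lemma gives the assertion.
\end{proof}

\begin{Theorem}\label{thm:approx}
Let $\lambda_n>0$, $\lambda_n\to0$, and $\liminf n\lambda_n>0$. Put $O_n(h)=\D L_0(w,h)+\lambda_n\|h\|_H^2$. Suppose that random functions $h_n\in H$ satisfy $O_n(h_n)\le\inf_HO_n+\delta_n$, where $\limsup\delta_n\le\delta$ almost surely for a constant $\delta<\infty$. Then, almost surely,
$$
\limsup_{n\to\infty}\cE_W(h_n)\le\delta\qquad\text{and}\qquad\D|h_n-h^*|-\|h_n-h^*\|_1\to0 .
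$$
\end{Theorem}

\begin{proof}
Let $J_n(h)=\cE_W(h)+\lambda_n\|h\|_H^2$. By Lemma \ref{lem:cal} and $\inf_nn\lambda_n>0$, there is an $M$ such that $\{J_n\le\delta+2\}\subset\cF_n$ for all $n$. Let $\varphi(x,y,t)=L_0(w(x,y),t)-L_0(w(x,y),0)$. Then $O_n(h)$ equals $J_n(h)+(\D-\P)\varphi(h)$ up to a term which does not depend on $h$. We argue on the almost sure event on which $\limsup\delta_n\le\delta$ and the supremum $Z_n$ of Lemma \ref{lem:ulln} tends to $0$.

Fix $\eta\in(0,1)$. Since $H$ is dense in $L_1(\P_\cX)$, there is an $h\in H$ with $J_n(h)<\eta$ for all large $n$. By convexity, every $h'$ on the segment from $h$ to $h_n$ satisfies $O_n(h')\le O_n(h)+\delta_n$. If in addition $J_n(h')\le\delta+2$, then
\begin{equation}\label{seg}
J_n(h')\le\eta+\delta_n+2Z_n .
\end{equation}
For large $n$, the right-hand side is smaller than $\delta+2$. The continuous function $J_n$ then cannot reach the value $\delta+2$ on the segment. Hence $h_n\in\cF_n$, and (\ref{seg}) holds for $h'=h_n$. As $\eta$ was arbitrary, the first claim follows. The second one follows from Lemma \ref{lem:ulln} for $\varphi(x,y,t)=|t-h^*(x)|-|h^*(x)|$ and the strong law of large numbers for $|h^*(X)|$.
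\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}

\textbf{Part 1: the median.} Apply Theorem \ref{thm:approx} with $W=Y$ and $\delta_n=0$, and then Lemma \ref{lem:cal}. Since the median is unique, we obtain, almost surely,
$$
\|f_n-f^*\|_1\to0\qquad\text{and}\qquad\Delta_n:=\D|f_n-f^*|\to0 .
$$
In particular, $|\cR(f_n,g_n)-\cR(f^*,g_n)|\le\frac12\|f_n-f^*\|_1\to0$.

\medskip\noindent
\textbf{Part 2: the MAD.} The variable $W=|Y-f^*(X)|$ satisfies (\ref{Q}) with $2q$ in place of $q$, and we have $\cE_W=\cE$ and $I=G^*$. Let $O_n$ be the objective function of Theorem \ref{thm:approx} for $W$, $H_2$, and $\lambda_{2,n}$. Let $\tilde O_n$ be the objective function which defines $\tilde g_n$. The Lipschitz continuity of $L_0$ and (\ref{smooth}) yield
$$
-\tfrac12\Delta_n-\varepsilon_n\log2\le\tilde O_n(g)-O_n(g)\le\tfrac12\Delta_n\qquad\text{for all }g\in H_2 .
$$
Therefore $O_n(\tilde g_n)\le\inf O_n+\Delta_n+\varepsilon_n\log2$. Theorem \ref{thm:approx} and Lemma \ref{lem:cal} now give the remaining assertions for $\tilde g_n$. Since $W\ge0$, passing to the positive part increases neither $\cE$ nor the distance to $G^*$.\hfill$\blacksquare$

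\subsection{Proof of Theorem \ref{thm:sharp}}

Write $k$ for the kernel and $H$ for its RKHS. To see that $H$ is dense in $L_1(\mu)$, let $v\in L_\infty(\mu)$ annihilate $H$, and put $d\nu=v(x)e^{-\|x\|^2}d\mu$. Then $\int e^{\zeta\langle x,z\rangle}\nu(dx)=0$ for all $z\in\ell_2$ and $\zeta\in\R$. This integral is an entire function of $\zeta$. Hence the Fourier transform of $\nu$ vanishes, and $v=0$.

By Lemma \ref{lem:cal}, it suffices to disprove $L_1$-convergence in probability. We say that $\P$ is of \emph{type} $A>0$ if $Y$ is independent of $X$ and uniform on $\{-A,0,A\}$. In this case, $f^*=0$ and $g^*=A$ are unique. The following three parts cover all violations of (\ref{lam}).

\medskip\noindent
\textbf{Part 1: a parameter does not tend to zero.} If $\lambda_{2,n}\ge c>0$ along a subsequence, then $g_n\le1/(4c)$ there, and any distribution of type $A>1/(4c)$ is a counterexample. Suppose that $\lambda_{2,n}\to0$ and that $\lambda_{1,n}\ge c$ along a subsequence. Let $X=0$ and $Y=1+1/(4c)$ be constant, so that $g^*=0$. Along the subsequence, all residuals have a common value $w_n\ge1$. By (\ref{kkt}), $g_n(0)=\min\{w_n,1/(4\lambda_{2,n})\}$, which is eventually at least $1$.

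\medskip\noindent
\textbf{Part 2: $\liminf n\lambda_{1,n}=0$.} We construct a distribution of type $1$ for which $f_n$ interpolates the data. Let $(e_{l,i})$ be orthonormal in $\ell_2$, and let $X=\sum_{l\ge1}2^{-l}e_{l,U_l}$, where the $U_l$ are independent and uniform on $\{1,\dots,N_l\}$. Put $M_l=N_1\cdots N_{l-1}$ and $\rho_l=\exp(-2\sum_{j\ge l}4^{-j})$. The $N_l$ are defined recursively. Given $M_l$, choose $n_l>n_{l-1}$ such that
$$
\frac{1+\sqrt{2M_l}}{1-\rho_l}\le\frac1{4n_l\lambda_{1,n_l}}
$$
and such that, with probability at least $1-2^{-l}$, each value of $(U_1,\dots,U_{l-1})$ occurs at least $n_l/(2M_l)$ times in a sample of size $n_l$. Then put $N_l=2^ln_l^2$.

Let $n=n_l$. With probability at least $1-3\cdot2^{-l}$, the event just described occurs and, for each $j\ge l$, the $n$ sampled values of $U_j$ are distinct. The Gram matrix then equals $\Gamma=\rho_l\Gamma'+(1-\rho_l)\mathrm{Id}$, where $\Gamma'$ is the Gram matrix of the inputs truncated after $l-1$ terms.

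Let $y=(Y_1,\dots,Y_n)^\top$, $a=\Gamma^{-1}y$, and $v=\rho_l\Gamma'a$. As $\rho_l\Gamma'\Gamma^{-1}$ has norm at most $1$, we have $\sum_iv_i^2\le n$. Moreover, $v_i$ depends only on the value of $(U_1,\dots,U_{l-1})$ for observation $i$. Hence $|v_i|\le\sqrt{2M_l}$, and
$$
|a_i|=\frac{|Y_i-v_i|}{1-\rho_l}\le\frac1{4n\lambda_{1,n}} .
$$
By (\ref{kkt}), $f_n$ is the interpolant $\sum_ia_ik(\cdot,X_i)$. All residuals vanish, so that $g_n=0$, whereas $g^*=1$.

\medskip\noindent
\textbf{Part 3: $c:=\inf_nn\lambda_{1,n}>0$ and $\liminf n\lambda_{2,n}=0$.} Put $b=\frac14+\frac1{2c}$ and $A=2b+\frac32$. We construct a distribution of type $A$ whose inputs lie on a line in $\ell_2$, which we identify with $\R$. Let $\eta_l=4^{-l}$ and $\rho_l=\exp(-4\eta_l^2)$. Choose increasing $n_l\ge2^{l+2}$ with
\begin{equation}\label{choice}
\frac{2A}{1-\rho_l}\le\frac1{4n_l\lambda_{2,n_l}} .
\end{equation}
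A cluster of level $l$ consists of three atoms $z-\eta_l$, $z+\eta_l$, $z+1$, each with mass $1/n_l$. Take $\lfloor2^{-l-2}n_l\rfloor$ clusters of level $l$ for every $l\ge1$, and put the remaining mass at the origin. Place the clusters so far apart that $k(x,x')\le\min_j\lambda_{j,n_l}$ whenever $x$ lies in a cluster of level $l$ and $x'$ is an atom outside this cluster.

Let $n=n_l$. Call a cluster of level $l$ \emph{good} if it contains exactly two observations, namely $(z-\eta_l,0)$ and $(z+\eta_l,A)$. The probability of this event is $n(n-1)(3n)^{-2}(1-3/n)^{n-2}$, which tends to $e^{-3}/9$. Hence there is a $c_1>0$ such that, for large $l$, the proportion of good clusters is at least $c_1$ with probability at least $c_1$.

Consider a good cluster. In the expansions (\ref{kkt}) of $f_n$ and $\tilde g_n$, the observations outside the cluster contribute at most $\frac14$ in absolute value at its three points. In particular, $|f_n|\le b$ there. Let $w_\pm$ be the absolute residual at $z\pm\eta_l$ minus the outside contribution to $\tilde g_n(z\pm\eta_l)$. Then $|w_-|\le b+\frac14$ and $|w_+-A|\le b+\frac14$, so that $w_+\pm w_-\in[1,2A]$.

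The sum of the two remaining terms of $\tilde g_n$ satisfies (\ref{kkt}) for the problem with only the two observations $(z\pm\eta_l,w_\pm)$. With $k_\pm=k(\cdot,z\pm\eta_l)$, the function
$$
\bar g=\frac{w_++w_-}{2(1+\rho_l)}(k_++k_-)+\frac{w_+-w_-}{2(1-\rho_l)}(k_+-k_-)
$$
interpolates these observations. By (\ref{choice}), it satisfies (\ref{kkt}) as well. The minimizer is unique, so the two functions coincide. Since $(k_+-k_-)(z+1)=2e^{-1-\eta_l^2}\sinh(2\eta_l)\ge4e^{-2}\eta_l$ and $1-\rho_l\le4\eta_l^2$, we get $g_n(z+1)\ge4^l/(2e^2)-\frac14$. Thus, for large $l$ and with probability at least $c_1$,
$$
\|g_n-g^*\|_1\ge c_12^{-l-3}\Big(\frac{4^l}{2e^2}-\frac14-A\Big),
$$
and this bound tends to infinity.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:finite}}\label{sec:finite}

We combine local Rademacher averages \cite{BBM} with localization by convexity \cite{vdG}. Write $\lambda_j=\lambda_{j,n}$. The constants $c,C$ depend only on $B$ and $\kappa$, and never on the parameter $t$ below. With $\xi=y-f^*(x)$, define
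\begin{align*}
\psi_1(x,y,a)&=L_0(\xi,a)-L_0(\xi,0),\\
\psi_2(x,y,a,b)&=L_0\big(|\xi-a|,g^*(x)+b\big)-L_0\big(|\xi-a|,g^*(x)\big).
\end{align*}
Let $\cE_1(\alpha)=\P\psi_1(\alpha)$ and $\cE_2(\beta)=\P\psi_2(0,\beta)=\cE(g^*+\beta)$. For $t\ge1$, put
$$
S_j(t)=\big\{h\in H_j:\ \cE_j(h)+\lambda_j\|h\|_{H_j}^2\le t^2\lambda_j\big\}.
$$

\noindent
\textbf{Part 1: the size of $S_j(t)$.} The upper bound in (\ref{dens}) implies $g^*\ge1/(4B)$. Hence the conditional densities of $\xi$ and of $|\xi|$ are at least $1/B$ within distance $1/(4B)$ of their medians. By (\ref{id}), $\cE_j(h)\ge c\,\P\min\{h^2,|h|\}$. Every $h\in S_j(t)$ therefore satisfies
\begin{equation}\label{size}
\|h\|_{H_j}\le t,\qquad\|h\|_\infty\le\kappa t,\qquad\|h\|_2^2+\lambda_j\|h\|_{H_j}^2\le Ct^3\lambda_j .
\end{equation}
The left-hand side of the last inequality is $\|(T_j+\lambda_j)^{1/2}h\|_{H_j}^2$. Moreover,
$$
\Ex\Big\|(T_j+\lambda_j)^{-1/2}\frac1n\sum_i\sigma_i\Phi_j(X_i)\Big\|_{H_j}^2=\frac{\cN_j(\lambda_j)}n\le B\lambda_j .
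$$
The Cauchy--Schwarz inequality gives
\begin{equation}\label{rad}
\Ex\sup_{h\in S_j(t)}\frac1n\sum_i\sigma_ih(X_i)\le Ct^{3/2}\lambda_j .
\end{equation}

\noindent
\textbf{Part 2: the median.} Apply (\ref{contr}), (\ref{size}), (\ref{rad}), and (\ref{tal}) with $u=n\lambda_1$. With probability at least $1-e^{-n\lambda_1}$, we obtain $|(\D-\P)\psi_1(\alpha)|\le Ct^{3/2}\lambda_1$ for all $\alpha\in S_1(t)$. The convex function
$$
V_1(\alpha)=\D\psi_1(\alpha)+\lambda_1\|\alpha\|_{H_1}^2+2\lambda_1\langle f^*,\alpha\rangle_{H_1}
$$
vanishes at $0$ and is minimized by $\alpha_n=f_n-f^*$. If $\alpha_n\notin S_1(t)$, then some $\alpha$ between $0$ and $\alpha_n$ satisfies the inequality defining $S_1(t)$ with equality. It follows that
$$
0\ge V_1(\alpha)\ge(t^2-Ct^{3/2}-2Bt)\lambda_1 .
$$
This is false for a sufficiently large constant $t=t_1$, which we now fix. Thus $\alpha_n\in S_1(t_1)$ with probability at least $1-e^{-n\lambda_1}$, and (\ref{size}) gives the bound for $f_n$.

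\medskip\noindent
\textbf{Part 3: the effect of the residuals.} To allow for the dependence of $\alpha_n$ on the sample, we take suprema over $\alpha\in S_1(t_1)$ and $\beta\in S_2(t)$ simultaneously. We claim that
\begin{align}
\Ex\sup_{\alpha,\beta}|(\D-\P)\psi_2(\alpha,\beta)|&\le Ct^{3/2}\lambda_2,\label{fluct}\\
\sup_{\alpha,\beta}|\P\psi_2(\alpha,\beta)-\cE_2(\beta)|&\le Ct^{3/2}\lambda_2 .\label{bias}
\end{align}
The function $\psi_2$ is $2$-Lipschitz in $(a,b)$ and vanishes at $(0,0)$. Hence (\ref{fluct}) follows from (\ref{contr}), (\ref{rad}), and $\lambda_1\le\lambda_2$. Next, (\ref{id}) gives
\begin{equation}\label{psi}
\psi_2(x,y,a,b)=\int_0^b\big(\one\{|\xi-a|\le g^*(x)+u\}-\tfrac12\big)\,du .
\end{equation}
For every $r$, we have $|\P(|\xi-a|\le r\mid x)-\P(|\xi|\le r\mid x)|\le2B|a|$. The difference in (\ref{bias}) is therefore at most $2B\|\alpha\|_2\|\beta\|_2$. Now (\ref{size}) and $\lambda_1\le\lambda_2$ prove (\ref{bias}).

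\medskip\noindent
\textbf{Part 4: the MAD.} Since $|\psi_2|\le|b|/2$, we can apply (\ref{tal}) with $u=n\lambda_2$ and the bounds (\ref{size}). Together with (\ref{fluct}) and (\ref{bias}), this shows that, with probability at least $1-e^{-n\lambda_2}$,
$$
\D\psi_2(\alpha,\beta)\ge\cE_2(\beta)-Ct^{3/2}\lambda_2\qquad\text{for all }\alpha\in S_1(t_1),\ \beta\in S_2(t).
$$
Assume this event and $\alpha_n\in S_1(t_1)$. The convex function
$$
V_2(\beta)=\D\psi_2(\alpha_n,\beta)+\lambda_2\|\beta\|_{H_2}^2+2\lambda_2\langle g^*,\beta\rangle_{H_2}
$$
vanishes at $0$. By (\ref{smooth}), its value at $\beta_n=\tilde g_n-g^*$ is at most $\varepsilon_n\log2\le\lambda_2$. If $\beta_n\notin S_2(t)$, the argument of Part 2 yields $1\ge t^2-Ct^{3/2}-2Bt$, which is false for a sufficiently large constant $t=t_2$. Hence $\beta_n\in S_2(t_2)$, and $\cE(\tilde g_n)+\|\tilde g_n-g^*\|_2^2\le C\lambda_2$ by (\ref{size}). Neither term increases when $\tilde g_n$ is replaced by $g_n$.\hfill$\blacksquare$

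\subsection{Proof of Theorem \ref{thm:minimax}}

Constants may now also depend on $d$ and the spaces $H_j$. By \cite{BS}, the covering numbers of the unit ball of $H_j$ in the supremum norm satisfy
\begin{equation}\label{entropy}
\log N(r)\le Cr^{-d/s_j},\qquad r>0 .
\end{equation}

\noindent
\textbf{Part 1: proof of (i).} Let $\mu_l$ be the $l$-th eigenvalue of $T_j$. The image of the unit ball of $H_j$ in $L_2(\P_\cX)$ contains an $l$-dimensional ball of radius $\sqrt{\mu_l}$. Covering this ball requires at least $2^l$ balls of half the radius. Thus (\ref{entropy}) yields $\mu_l\le Cl^{-2s_j/d}$, and $\cN_j(\lambda)\le C\lambda^{-d/(2s_j)}$ for $\lambda\le1$, uniformly in $\P_\cX$. In particular, $\cN_j(\lambda)\le Cn\lambda$ for $r_n(s_j)\le\lambda\le1$.

Hence Theorem \ref{thm:finite} applies after enlarging $B$. On its exceptional event, we use $\|g_n\|_\infty\le\kappa^2/(4\lambda_{2,n})$. The contribution of this event to the expectation is smaller than any power of $1/n$, because both $n\lambda_{j,n}$ are positive powers of $n$.

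\medskip\noindent
\textbf{Part 2: proof of (ii).} In Subsection \ref{sec:finite}, the inequality $\lambda_1\le\lambda_2$ was used only for (\ref{fluct}) and (\ref{bias}). It suffices to establish these two bounds on $\cP_{\mathrm{sym}}$ with $\lambda_j=r_n(s_j)$, and then to conclude as in Part 1.

For (\ref{bias}), we use that symmetry removes the first-order effect of the centre. This is classical for the sample MAD \cite{HW}, and it is an instance of the orthogonality studied in \cite{FS}. If $F$ is the conditional distribution function of $\xi$ and $r\ge0$, then
$$
\big|\P(|\xi-a|\le r\mid x)-\P(|\xi|\le r\mid x)\big|=|F(r+a)+F(r-a)-2F(r)|\le Ba^2 .
$$
For $r<0$, both probabilities vanish. By (\ref{psi}), the difference in (\ref{bias}) is at most $B\|\alpha\|_\infty\|\alpha\|_2\|\beta\|_2$. As the density of $\P_\cX$ is bounded below, the Gagliardo--Nirenberg inequality gives $\|\alpha\|_\infty\le C\|\alpha\|_2^{1-d/(2s_1)}\|\alpha\|_{H_1}^{d/(2s_1)}$. Hence, on $S_1(t_1)$,
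$$
\|\alpha\|_\infty^2\|\alpha\|_2^2\le C\lambda_1^{2-d/(2s_1)}=Cn^{-(4s_1-d)/(2s_1+d)}\le C/n\le C\lambda_2 .
$$
Together with (\ref{size}), this proves (\ref{bias}).

For (\ref{fluct}), we use brackets, as in the theory of residual empirical processes \cite{AVK}. Let $\delta=Ct^{3/2}\lambda_2^{1/2}$ be the bound for $\|\beta\|_2$ from (\ref{size}). Given $r\in(0,\delta]$, put $\zeta=(r/\delta)^2$. Choose a $\zeta$-net in $S_1(t_1)$ and an $r$-net in $S_2(t)$, both for the supremum norm. If $\alpha'$ and $\beta'$ are the net points assigned to $\alpha$ and $\beta$, then (\ref{psi}) implies
$$
|\psi_2(\alpha,\beta)-\psi_2(\alpha',\beta')|\le r+\bigg|\int_0^{\beta'(x)}\one\Big\{\big||\xi-\alpha'(x)|-g^*(x)-u\big|\le\zeta\Big\}\,du\bigg| .
$$
The indicator has conditional expectation at most $4B\zeta$. By the Cauchy--Schwarz inequality, the integral has second moment at most $4B\zeta\|\beta'\|_2^2\le4Br^2$. We thus obtain brackets of $L_2(\P)$-size $Cr$. After rescaling $r$, (\ref{entropy}) shows that the bracketing numbers of the class $\{\psi_2(\alpha,\beta)\}$ satisfy
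$$
\log N_{[\,]}(r)\le C(\delta/r)^{2d/s_1}+C(t/r)^{d/s_2}.
$$
Since $s_1>d$, $s_2>d/2$, and $\lambda_2^{-d/(2s_2)}=n\lambda_2$, it follows that
$$
J:=\int_0^\delta\sqrt{1+\log N_{[\,]}(r)}\,dr\le C\delta\big(1+(t/\delta)^{d/(2s_2)}\big)\le C\delta\sqrt{n\lambda_2}.
$$
For a class with $\P\gamma^2<\delta^2$ and $\|\gamma\|_\infty\le b$, \cite[Lem.~3.4.2]{vdVW} states that
$$
\Ex\sup_\gamma|(\D-\P)\gamma|\le C\frac J{\sqrt n}\Big(1+\frac{Jb}{\delta^2\sqrt n}\Big).
$$
With $b=\kappa t$, the last factor is bounded by a constant, and (\ref{fluct}) follows.

\medskip\noindent
\textbf{Part 3: the second bound in (iii).} Fix a smooth function $\phi:\R^d\to[0,1]$ with support in $(0,1)^d$ and with $\phi=1$ on $[\frac14,\frac34]^d$. For $s\in\{s_1,s_2\}$ and a small constant $c_0\le\frac18$, put
$$
K=\lceil n^{1/(2s+d)}\rceil,\qquad N=K^d,\qquad\Delta=c_0K^{-s},\qquad\phi_z(x)=\phi(Kx-z),
$$
where $z\in\{0,\dots,K-1\}^d$. Then
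\begin{equation}\label{bumps}
4n\Delta^2/N\le\tfrac1{16}\qquad\text{and}\qquad\Big\|\sum_z\theta_z\phi_z\Big\|_{W^{s,2}}\le C\Delta K^s=Cc_0\quad\text{if all }|\theta_z|\le\Delta .
\end{equation}
For integer orders, the bound $C\Delta K^s$ holds because the supports are disjoint. For other orders, it follows by interpolation.

Take $s=s_2$. Let $X$ be uniform, and let $Y$ given $X=x$ be Cauchy with centre $0$ and scale $1+\sum_z\theta_z\phi_z(x)$, where $\theta\in\{0,\Delta\}^N$. This scale is the MAD. The distributions belong to $\cP_{\mathrm{sym}}$ if $B$ is large and $c_0$ is small.

For scales of at least $1$, the derivative of the logarithm of the Cauchy density with respect to the scale is bounded by $1$ in absolute value. Changing one coordinate of $\theta$ therefore changes the density by a factor within $2\Delta$ of $1$, on a set of probability at most $1/N$. The Kullback--Leibler divergence between the two sample distributions is at most $4n\Delta^2/N\le\frac1{16}$. The squared $L_2$-distance between the two MAD functions is $\Delta^2N^{-1}\int\phi^2$, and these distances add up over the coordinates. Assouad's lemma \cite[Thm.~2.12]{Tsybakov} gives the lower bound $c\Delta^2$, which has the order $r_n(s_2)$.

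\medskip\noindent
\textbf{Part 4: the first bound in (iii).} We use priors with matching moments, a method developed for nonsmooth functionals in \cite{LNS,CL} and applied to variance functions in \cite{WBCL}. Here the median will take values in a grid, and the MAD will depend only on the parity of the grid point.

Take $s=s_1$ in the definitions of Part 3, and put $m=2\lceil\log n\rceil$ and $\eta=\Delta/m$. Let $w$ be the function which vanishes outside $[0,\Delta]$ and linearly interpolates the values
$$
w(j\eta)=0\ \text{ for even }j,\qquad w(j\eta+\eta/8)=\eta/4\ \text{ for odd }j,\qquad0\le j\le m .
$$
Then $|w'|\le\frac27$. With $v=\one_{[1/4,3/4]}-\one_{[-3/4,-1/4]}$, define
$$
p_0(y)=\tfrac14\big(\one_{[-2,2]}(y)-w'(y-1)\big),\qquad p_\theta=(1+2\theta v)\,p_0,\qquad0\le\theta\le\Delta .
$$
These are probability densities with values in $[\frac18,\frac12]$ on $[-2,2]$. For $|u|\le\frac14$, their distribution functions satisfy
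$$
F_\theta(u)=\frac12+\frac{u-\theta}4,\qquad F_\theta(-1+u)=\frac{1+u}4,\qquad F_\theta(1+u)=\frac{3+u-w(u)}4 .
$$
Thus $p_\theta$ has median $\theta$, and, for $0\le\gamma\le\frac18$,
$$
F_\theta(\theta+1+\gamma)-F_\theta(\theta-1-\gamma)=\frac12+\frac{2\gamma-w(\theta+\gamma)}4 .
$$
Consequently, the MAD of $p_{j\eta}$ is $1$ for even $j$ and $1+\eta/8$ for odd $j$.

Let $\pi_0$ and $\pi_1$ give mass $2^{1-m}\binom mj$ to $j\eta$, for even and for odd $j\in\{0,\dots,m\}$ respectively. Their moments of order $r<m$ coincide, because $\sum_j(-1)^j\binom mjj^r=0$.

Let $\P_\cX$ be uniform on the union of the $N$ cubes $Q_z=K^{-1}(z+[\frac14,\frac34]^d)$. Under hypothesis $\iota\in\{0,1\}$, draw the $\theta_z$ independently from $\pi_\iota$, and let $p(\cdot|x)=p_{\theta_z}$ for $x\in Q_z$. Then $f^*=\sum_z\theta_z\phi_z$ is a version of the median function, and $g^*$ is the constant $1+\iota\eta/8$. By (\ref{bumps}), all of these distributions lie in $\cP$ if $B$ is large and $c_0$ is small.

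It remains to bound the total variation distance $\mathrm{TV}$ between the two mixture distributions of the sample. The inputs have the same distribution under both hypotheses. Given the inputs, outputs from different cubes are independent. If a cube contains $\nu$ observations, the mixture density of its outputs relative to $p_0^{\otimes\nu}$ is
$$
\int\prod_{i=1}^\nu\big(1+2\theta v(y_i)\big)\,\pi_\iota(d\theta)=\sum_{S\subset\{1,\dots,\nu\}}\Big(\int(2\theta)^{|S|}\,\pi_\iota(d\theta)\Big)\prod_{i\in S}v(y_i).
$$
Since $\int vp_0=0$, the products on the right are orthogonal in $L_2(p_0^{\otimes\nu})$, and their norms are at most $1$. The squared $L_1$-distance between the two mixtures for this cube is therefore at most $\sum_{r\ge m}\binom\nu r(2\Delta)^{2r}$.

The number $\nu$ is binomial with parameters $n$ and $1/N$, so that $\Ex\binom\nu r\le(n/N)^r/r!$. Summing over the cubes and using Jensen's inequality and (\ref{bumps}), we obtain
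$$
\mathrm{TV}\le N\Big(\sum_{r\ge m}\frac{(4n\Delta^2/N)^r}{r!}\Big)^{1/2}\le N\sqrt{2/m!}\ \longrightarrow\ 0,
$$
because $m!$ grows faster than every power of $n$. Every function $\hat g$ satisfies $\|\hat g-1\|_2^2+\|\hat g-1-\eta/8\|_2^2\ge\eta^2/128$. Hence the average of the two Bayes risks of any estimator is at least $(1-\mathrm{TV})\eta^2/256$. This has the order $r_n(s_1)/\log^2n$.\hfill$\blacksquare$

{\small
\begin{thebibliography}{99}

\bibitem{AVK} M.~G. Akritas and I.~Van Keilegom. Non-parametric estimation of the residual distribution. \emph{Scand. J. Statist.}, 28:549--567, 2001.

\bibitem{BBM} P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.}, 33:1497--1537, 2005.

\bibitem{BS} M.~S. Birman and M.~Z. Solomyak. Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73:331--355, 1967.

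\bibitem{Bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.

\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.

\bibitem{CVS} A.~Christmann, A.~Van Messem, and I.~Steinwart. On consistency and robustness properties of support vector machines for heavy-tailed distributions. \emph{Stat. Interface}, 2:311--327, 2009.

\bibitem{FS} D.~J. Foster and V.~Syrgkanis. Orthogonal statistical learning. \emph{Ann. Statist.}, 51:879--908, 2023.

\bibitem{HC} R.~Hable and A.~Christmann. Estimation of scale functions to model heteroscedasticity by support vector machines. arXiv:1111.1830, 2011. Journal version: \emph{J. Nonparametr. Stat.}, 26:219--239, 2014. Statements and numbers are quoted from the arXiv version.

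\bibitem{HW} P.~Hall and A.~H. Welsh. Limit theorems for the median deviation. \emph{Ann. Inst. Statist. Math.}, 37:27--36, 1985.

\bibitem{HT} W.~H\"ardle and A.~B. Tsybakov. Robust nonparametric regression with simultaneous scale curve estimation. \emph{Ann. Statist.}, 16:120--135, 1988.

\bibitem{Kalogridis} I.~Kalogridis. Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993, 2026.

\bibitem{Koehler} H.~K\"ohler. On the connection between $L_p$- and risk consistency and its implications on regularized kernel methods. arXiv:2303.15210, 2023.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem{Maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

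\bibitem{SC08} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, New York, 2008.

\bibitem{SC11} I.~Steinwart and A.~Christmann. Estimating conditional quantiles with the help of the pinball loss. \emph{Bernoulli}, 17:211--225, 2011.

\bibitem{Takeuchi} I.~Takeuchi, Q.~V. Le, T.~D. Sears, and A.~J. Smola. Nonparametric quantile estimation. \emph{J. Mach. Learn. Res.}, 7:1231--1264, 2006.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, New York, 2009.

\bibitem{vdG} S.~van de Geer. M-estimation using penalties or sieves. \emph{J. Statist. Plann. Inference}, 108:55--69, 2002.

\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, New York, 1996.

\bibitem{WBCL} L.~Wang, L.~D. Brown, T.~T. Cai, and M.~Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.}, 36:646--664, 2008.

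\end{thebibliography}}
\end{document}
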